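\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bN}{\mathbf N}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Link Prediction with Autoregressive Features,\\ without Graph Penalties or Restricted Eigenvalues}
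\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of the next graph in a sequence whose linear features follow a vector autoregression (VAR). The oracle inequality of Richard, Ga\"iffas and Vayatis for this problem needs two restricted eigenvalue conditions and pays separately for the rank $r$ and the number of edges $s$ of the graph. We show that their convex program, with both graph penalties deleted, satisfies a sharp oracle inequality for every feature map, with no restricted eigenvalue condition on the graph. The remainder involves one joint complexity, of order at most $s\log(ern/s)$ for $s\le rn$ on $n$ nodes, and polynomially smaller for graphs made of communities. The condition on the VAR can be removed too, and convex programming suffices for this when the observed graphs are structured. The resulting rate is minimax for the mixed prediction-estimation error. Finally, for every feature map and every class of graphs, we identify the irreducible forecasting error, up to constants, with the minimax risk of Gaussian denoising over the class.
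\end{abstract}

\section{Introduction}

Purchase records, social ties and gene interactions are often observed as a sequence of graphs, and link prediction \cite{LK} then asks for the next term of the sequence. Following \cite{RSV}, Richard, Ga\"iffas and Vayatis \cite{RGV12,RGV14} proposed a model in which the adjacency matrices $A_0,A_1,\dots$ are sparse and of low rank, while $d$ linear features of these matrices follow a sparse VAR. They estimate the VAR matrix $W_0$ and predict $A_{T+1}$ by one convex program, with an $\ell_1$ penalty on the former and a mixture of $\ell_1$ and trace-norm penalties on the latter. Their main result \cite[Theorem~3]{RGV12} is an oracle inequality with leading constant one. Its remainder is a weighted sum of a rank term, an edge term and a VAR term. It depends on two restricted eigenvalue (RE) constants, $\mu_1$ for the VAR and $\mu_2$ for the graph.

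Later work on related models suggests that such a bound is hard to improve by tractable methods. A mixture of norms needs, in order, as many Gaussian measurements as the best of its components \cite{Oymak}. Minimax rates for matrices with sparse factors were obtained by Klopp, Lu, Tsybakov and Zhou \cite{KLTZ} under entrywise observation, by combinatorial least squares and with a logarithmic loss for real-valued factors. Optimal detection of a small submatrix is as hard as the planted clique problem \cite{MW}. The sharp oracle inequality for sparse and low-rank Hawkes processes in \cite{BBGM} again uses an RE condition. For the VAR alone, RE conditions were verified for stable Gaussian processes in \cite{BM,KC}.

Our starting point is that forecasting differs from denoising. The last innovation is part of the target and is absent from the data, so a procedure cannot overfit it. Only the oracle can, and by no more than its own complexity allows. For a countable family of oracles this is Barron's no-hypercompression inequality (see \cite{Grunwald}). We prove a version that is uniform over all sparse factorizations with unbounded real entries. It removes the graph penalties, the constant $\mu_2$ and the independence of the noise coordinates from the theory of \cite{RGV12}, and it gives the optimal trade-off between rank and sparsity.

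Section~2 presents the model, the procedure and a summary of the main result. Section~3 contains the oracle inequalities. Section~4 gives lower bounds and a discussion. All proofs are in the appendix. Numbered statements of \cite{RGV12} are those of its arXiv version.

\section{Prediction of structured graphs with autoregressive features}

The real $n\times n$ matrices $A_0,\dots,A_{T+1}$ are adapted to a filtration $(\cF_t)$. We observe all of them but the last.

\paragraph*{Autoregressive features.}
We are given a deterministic linear map $\omega(A)=(\inr{\Omega_1,A},\dots,\inr{\Omega_d,A})^\top$, on which nothing is assumed. The vectors $\omega_t=\omega(A_t)$ obey
\[
\omega_t=W_0^\top\omega_{t-1}+N_t,\qquad 1\le t\le T+1,
\]
for an unknown $W_0\in\R^{d\times d}$, which need not be stable. Let $\bX,\bY,\bN$ be the $T\times d$ matrices with rows $\omega_{t-1}^\top,\omega_t^\top,N_t^\top$ for $1\le t\le T$. Then $\bY=\bX W_0+\bN$.

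\paragraph*{Sparse factors.}
For integers $1\le q\le p$ put $h(q,p)=q\log(ep/q)$, and put $h(0,p)=0$. This function is nondecreasing in each argument, $q\le h(q,p)\le p$, and $\log\binom pq\le h(q,p)$. Writing $\norm{\cdot}_0$ for the number of nonzero entries, we define the complexity of a graph as
\begin{equation}\label{eq:K}
K(A)=d\wedge\min\big\{h(\norm U_0,nk)+h(\norm B_0,k^2)+h(\norm V_0,nk)\big\}.
\end{equation}
The minimum is over $1\le k\le n$ and all factorizations $A=UBV^\top$ with $U,V\in\R^{n\times k}$ and $B\in\R^{k\times k}$. Such factorizations, with row-sparse $U$ and $V$, are the model of \cite{KLTZ}. We also set
\[
\psi(r,s)=h(s\wedge rn,\,rn),
\]
which equals $s\log(ern/s)$ for $1\le s\le rn$ and $rn$ for larger $s$.

\begin{proposition}\label{prop:K}
\textup{(i)} If $\rank A\le r$ and $\norm A_0\le s$, then $K(A)\le6\psi(r,s)$.

\textup{(ii)} If $A=\sum_{i=1}^ku_iv_i^\top$ with $k\le n$ and $\norm{u_i}_0,\norm{v_i}_0\le m\le n$, then $K(A)\le3km\log(en/m)$.

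\textup{(iii)} If $A_{ij}=\theta_i\theta_jB_{c(i)c(j)}$ for labels $c(i)\in\{1,\dots,k\}$, $k\le n$, then $K(A)\le2n\log(ek)+k^2$.
\end{proposition}

Case (ii) describes $k$ weighted, possibly overlapping communities of size $m$. Case (iii) is a degree-corrected block structure.

\paragraph*{Notations.}
We write $\norm\cdot_F$ and $\norm\cdot_*$ for the Frobenius and trace norms, $\norm\cdot_p$ for entrywise norms, and $\norm\cdot$ for the Euclidean norm of a vector. The restriction of a matrix $\Delta$ to a set $S$ of entries is $\Delta_S$. The entrywise product is $\circ$, and $a\wedge b=\min(a,b)$.

\subsection{Joint prediction-estimation through convex optimization}

The criterion of \cite{RGV12} is
\begin{align*}
\cL(A,W)&=\frac1dJ(A,W)+\kappa\norm W_1+\tau\norm A_*+\gamma\norm A_1,\\
J(A,W)&=\norm{\omega(A)-W^\top\omega_T}^2+\frac1T\norm{\bY-\bX W}_F^2.
\end{align*}
Given convex sets $\cA\subset\R^{n\times n}$ and $\cW\subset\R^{d\times d}$, which may depend on the observations, let
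\begin{equation}\label{eq:est}
(\hat A,\hat W)\in\argmin_{(A,W)\in\cA\times\cW}\cL(A,W).
\end{equation}
We assume that the minimum is attained. This holds, for example, if $\kappa>0$, $\cW$ is closed and $\cA$ is a polyhedron, such as the nonnegative matrices. All estimators are measurable functions of $A_0,\dots,A_T$.

The analysis of \cite{RGV12} needs $\tau$ and $\gamma$ to exceed thresholds set by the noise. Our preferred choice is $\tau=\gamma=0$. For polyhedral $\cA$ and $\cW$, this makes \eqref{eq:est} a convex quadratic program.

\subsection{Main result}

We make one assumption on the noise.

\begin{assumption}\label{ass}
There is $\sigma>0$ such that $\E[e^{\inr{u,N_t}}\mid\cF_{t-1}]\le e^{\sigma^2\norm u^2/2}$ for all $u\in\R^d$ and $1\le t\le T+1$.
\end{assumption}

It follows from Assumption~1 of \cite{RGV12}, where we read the independence of the coordinates conditionally on the past. It also allows dependent coordinates, as one expects when two features share an edge.

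Take $\tau=\gamma=0$ and fix the confidence level. Up to constants and an iterated logarithm, our bound on the mixed prediction-estimation error is
\[
\frac{\sigma^2\,(K(A_{T+1})+1)}{d}\;+\;\mu^2\,\frac{\sigma^2\norm{W_0}_0\log(ed)}{dT},
\]
where $\mu$ is a normalized form of $\mu_1(W_0)$. The second term is that of \cite{RGV12}. The first replaces both graph terms of \cite{RGV12}. It contains no RE constant and no norm of the $\Omega_j$, and the procedure does not need to know or compute it. Two variants of the procedure dispense with $\mu$ as well.

\section{Oracle inequalities}

We use the mixed error of \cite{RGV12},
\[
\EE(A,W)^2=\frac1d\norm{(W-W_0)^\top\omega_T-\omega(A-A_{T+1})}^2+\frac1{dT}\norm{\bX(W-W_0)}_F^2.
\]
Fix a confidence level $x\ge1$ and put
\begin{equation}\label{eq:kappa}
\sigma_\omega^2=\max_j\frac1T\sum_{t=0}^{T-1}(\omega_t)_j^2,\qquad
\ell_T=2\log\big(4+|\log\sigma_\omega^2|\big),\qquad
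\kappa=\frac{9\sigma\sigma_\omega}{d}\sqrt{\frac{x+2\log d+\ell_T}{T}}.
\end{equation}
This value of $\kappa$ is used throughout. Statements involving it or $\ell_T$ leave aside the trivial case $\bX=0$. We keep the first RE constant of \cite{RGV12}, which goes back to \cite{BRT}.

\begin{definition}
If $W$ has support $S$, then $\mu_1(W)\in[0,\infty]$ is the least $\mu$ such that $\norm{\Delta_S}_F\le\mu\norm{\bX\Delta}_F/\sqrt{dT}$ for all $\Delta\in\R^{d\times d}$ with $\norm{\Delta_{S^c}}_1\le5\norm{\Delta_S}_1$.
\end{definition}

The price for competing with a pair $(A,W)$ chosen after $A_{T+1}$ is seen will be
\[
R_x(A,W)=\frac{600\,\sigma^2}{d}\big(K(A)+H(W)+x\big),\qquad
H(W)=h\big(\norm{W^\top\omega_T}_0\wedge\norm{(W-W_0)^\top\omega_T}_0,\;d\big).
\]
Note that $H(W_0)=0$ and $H(W)\le\norm W_0\log(ed)$. We have not optimized numerical constants.

\begin{theorem}\label{thm:main}
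Let Assumption~\ref{ass} hold, and let $(\hat A,\hat W)$ be given by \eqref{eq:est} with $\tau=\gamma=0$. With probability at least $1-3e^{-x}$,
\[
\EE(\hat A,\hat W)^2\le\inf_{(A,W)\in\cA\times\cW}\Big\{\EE(A,W)^2+R_x(A,W)+\frac{25}{36}\mu_1(W)^2\norm W_0\kappa^2\Big\}.
\]
For arbitrary $\tau,\gamma\ge0$, the same holds with $\tau\norm A_*+\gamma\norm A_1$ added inside the braces.
\end{theorem}

This differs from \cite[Theorem~3]{RGV12} in three ways.

First, $\mu_2$ has disappeared. If $A\ne0$ and $\cW=\R^{d\times d}$, finiteness of $\mu_2(A,W)$ requires $W'^\top\omega_T\ne\omega(A)$ for every $W'$ supported in the support of $W$. When neither $\omega_T$ nor the diagonal of $W$ has a zero entry, a diagonal $W'$ violates this. So $\mu_2(A_{T+1},W_0)$ is typically infinite when each feature depends on its own past.

Second, the rate is better even when $\mu_2$ is finite. Let the features be the $d=n^2$ entries of the matrix. Then $\mu_2^2\ge d$ for $A\ne0$, and the graph terms of \cite{RGV12} add up to at least $25\sigma^2(rn\wedge s)(\log n)/d$, for any mixing weight. For $k$ disjoint communities of $\sqrt n$ nodes this is of order $\sigma^2kn(\log n)/d$. By Proposition~\ref{prop:K}(ii), our term is of order at most $\sigma^2k\sqrt n(\log n)/d$.

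Third, the term $H(W)$ has no counterpart in \cite[Theorem~3]{RGV12}. It vanishes at $W_0$. For other $W$, some term of this kind is necessary, and Section~\ref{sec:disc} shows that the statement in \cite{RGV12} needs a correction there.

We next remove $\mu_1$. In the model of \cite{RGV12} the observed graphs are structured too, and this yields an observable bound on the past noise. Let $K_t\ge K(A_t)$ be numbers computed from the observations, for instance $K_t=d\wedge6\psi(\rank A_t,\norm{A_t}_0)$. Put
\begin{equation}\label{eq:W}
\eta^2=600\sigma^2\Big(x+\sum_{t=1}^T(K_t+1)\Big),\qquad
\cW_\eta=\big\{W:\ \norm{\bY-\bX W}_F\le\eta,\ \ W^\top\omega_T\in\omega(\cA)\big\}.
\end{equation}

\begin{theorem}\label{thm:socp}
Let Assumption~\ref{ass} hold, and let $\cA$ be a deterministic polyhedron that contains $A_{T+1}$ almost surely. Use \eqref{eq:est} with $\tau=\gamma=0$ and $\cW=\cW_\eta$. With probability at least $1-4e^{-x}$, the set $\cW_\eta$ contains $W_0$ and
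\[
\EE(\hat A,\hat W)^2\le\inf_{A,W}\big\{\EE(A,W)^2+R_x(A,W)\big\}
+\min\Big\{\frac{4\eta^2}{dT},\ \frac{25}{36}\mu_1(W_0)^2\norm{W_0}_0\kappa^2\Big\},
\]
where the infimum is over all pairs of matrices.
\end{theorem}

This estimator solves a second-order cone program, of polynomial size when $\cA$ is the set of nonnegative matrices. Suppose that $A_1,\dots,A_{T+1}$ have rank at most $r$ and at most $s$ edges. With the above choice of $K_t$, taking $(A,W)=(A_{T+1},W_0)$ gives
\begin{equation}\label{eq:rate}
\EE(\hat A,\hat W)^2\le C\sigma^2\,\frac{(\psi(r,s)\wedge d)+x}{d}
\end{equation}
for an absolute constant $C$. This holds for all $\omega$, $W_0$ and $T$, and the procedure is not told $r$ or $s$.

Without any structure in the past graphs, $\mu_1$ can still be removed if we give up tractability. We use $Q$-aggregation \cite{DRZ}, with a logarithmic measure of sparsity of the kind found in \cite{DT,Gerch}:
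\[
P(W)=\sum_{(i,j):\,W_{ij}\ne0}\log\Big(4d\big(1+\sqrt T\sigma_\omega|W_{ij}|/\sigma\big)\Big).
\]
For $A\in\cA$ and a finitely supported probability measure $\nu$ on $\cW$ with mean $W_\nu$, let
\[
Q(A,\nu)=J(A,W_\nu)+\frac1T\int\Big(\frac12\norm{\bX(W'-W_\nu)}_F^2+16\sigma^2P(W')\Big)\,\nu(dW').
\]

\begin{theorem}\label{thm:agg}
Let Assumption~\ref{ass} hold. Suppose that $Q(\hat A,\hat\nu)\le\inf Q+\sigma^2/T$, and put $\hat W=W_{\hat\nu}$. With probability at least $1-3e^{-x}$,
\[
\EE(\hat A,\hat W)^2\le\inf_{(A,W)\in\cA\times\cW}\Big\{\EE(A,W)^2+2R_x(A,W)+\frac{32\sigma^2}{dT}\big(P(W)+x+\ell_T\big)\Big\}.
\]
\end{theorem}

The errors on $A$ and $W$ can cancel inside $\EE$, so it is important to bound them separately as well.

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{ass} hold, and let $\cA$ be as in Theorem~\ref{thm:socp}. Use \eqref{eq:est} with $\tau=\gamma=0$ and $\cW=\R^{d\times d}$. With probability at least $1-3e^{-x}$,
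\begin{equation}\label{eq:lasso}
\frac{\norm{\bX(\hat W-W_0)}_F^2}{dT}\le\frac{25}{36}\mu_1(W_0)^2\norm{W_0}_0\kappa^2,\qquad
\norm{\hat W-W_0}_1\le5\mu_1(W_0)^2\norm{W_0}_0\kappa,
\end{equation}
and
\begin{equation}\label{eq:forecast}
\norm{\omega(\hat A-A_{T+1})}^2\le\inf_A\Big\{\norm{\omega(A-A_{T+1})}^2+602\sigma^2(K(A)+x)\Big\}+2\norm{(\hat W-W_0)^\top\omega_T}^2.
\end{equation}
\end{theorem}

The last term is at most $2\norm{\omega_T}_\infty^2\norm{\hat W-W_0}_1^2$, which \eqref{eq:lasso} controls. The bounds \eqref{eq:lasso} are the first two bounds of \cite[Theorem~4]{RGV12} with the graph terms deleted. The deleted terms do not decrease with $T$.

\section{Optimality of the rates}

\subsection{Sparse and low-rank graphs}

The rate \eqref{eq:rate} cannot be improved for any values of the parameters. This is so even for unweighted graphs, a known $W_0$ and independent noise.

\begin{theorem}\label{thm:lower}
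Let $n\ge2$, $1\le r\le n$ and $s,d,T\ge1$. There is a model satisfying Assumption~\ref{ass}, with $W_0=0$ and all noise coordinates independent, in which every $A_t$ is a $0/1$ matrix of rank at most $r$ with at most $s$ edges, and in which every procedure satisfies, with probability at least $1/2$,
\[
\EE(\hat A,\hat W)^2\ge\frac{\sigma^2\,(\psi(r,s)\wedge d)}{16\,d}.
\]
The same is true with $\norm{\omega(\hat A-A_{T+1})}^2/d$ on the left.
\end{theorem}

The function $\psi$ can be of smaller order than the better of the two separate complexities, $rn\wedge s\log(en^2/s)$. For $r\le\sqrt n$ and $s\asymp rn/\log n$, it is smaller by a factor of order $\log n/\log\log n$.

\subsection{Arbitrary features and classes of graphs}

Theorem~\ref{thm:lower} uses a least favorable feature map. Now fix any $\omega$ and any nonempty class $\cG\subset\R^{n\times n}$. Let $\cV(\sigma)$ be the supremum of $\E\norm{N_{T+1}}^2$ over all models that satisfy Assumption~\ref{ass} and have $A_{T+1}\in\cG$ almost surely. The conditional mean is the best predictor, so $\cV(\sigma)$ is the minimax risk of forecasting $\omega(A_{T+1})$ when $W_0$ is known. We compare it with the minimax risk of Gaussian denoising,
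\[
\cM(\sigma)=\inf_{\hat\theta}\sup_{A\in\cG}\E\norm{\hat\theta(\omega(A)+\sigma g)-\omega(A)}^2,\qquad g\sim\mathcal N(0,I_d).
\]

\begin{theorem}\label{thm:equiv}
For every $\omega$, $\cG$ and $\sigma$,
\[
\tfrac18\,\cM(\sigma/\sqrt8)\le\cV(\sigma)\le2\,\cM(\sqrt2\,\sigma).
\]
In the setting of Theorem~\ref{thm:explicit}, if $A_{T+1}\in\cG$ almost surely, then
\[
\E\big[\norm{\omega(\hat A-A_{T+1})}^2\mid\cF_T\big]\le2\cM(\sqrt2\,\sigma)+\norm{(\hat W-W_0)^\top\omega_T}^2.
\]
\end{theorem}

Thus, apart from the cost of learning $W_0$, one quadratic program attains the denoising rate of all classes at once. This is consistent with hardness results such as \cite{MW}, since the program never has to denoise a graph.

If $\cG$ is a cone, scaling gives $\cM(\sigma)/64\le\cV(\sigma)\le4\cM(\sigma)$. For example, let the features be the entries, and let $\cG$ be the matrices of rank at most $r$ with at most $s$ edges. This class contains all $s$-sparse matrices supported on the first $r$ rows. The minimax risk for $q$-sparse Gaussian means in $\R^p$ is of order $\sigma^2h(q,p)$ \cite{BiMa}, so $\cV(\sigma)\gtrsim\sigma^2\psi(r,s)$. The reverse bound follows by integrating \eqref{eq:small} below. Hence $\psi$ is the exact rate for these features too.

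\subsection{Discussion}\label{sec:disc}

\begin{enumerate}
\item \emph{The term $H$.} Let the features be the entries, let $\cA$ and $\cW$ be the full spaces, and let all entries of all $A_t$ be independent random signs. Then $W_0=0$ and $\sigma=1$. The matrix $W=-\frac12\diag(N_{T+1}\circ\omega_T)$ gives $\EE(0,W)^2=\frac14+\frac14$. By \eqref{eq:err} and \eqref{eq:onepoint} below, every procedure has $\EE(\hat A,\hat W)^2\ge1-2x/d$ with probability at least $1-e^{-x}$. So for large $d$ the remainder at $(0,W)$ must be at least of order $1=H(W)/d$, for every $T$. The remainder printed in \cite[Theorem~3]{RGV12} tends to zero at this pair as $T\to\infty$, because $\bX^\top\bX/T\to I_d$. The discrepancy comes from \cite[Lemma~1]{RGV12}, where $\omega_TN_{T+1}^\top$ receives weight $1/T$ instead of $1$.

\item \emph{Recovering the edges.} Our bounds concern $\omega(\hat A)$, and $\hat A$ need not be sparse or of low rank. When $\omega$ is not injective, a mixed norm $\mathcal R(A)=\norm A_*+\beta\norm A_1$ is still useful for inverting it, as in \cite{CRPW}. Let $\epsilon^2$ be an upper bound on $\norm{\omega(\hat A-A_{T+1})}^2$, such as \eqref{eq:forecast}. Let $\tilde A$ minimize $\mathcal R$ subject to $\norm{\omega(A-\hat A)}\le\epsilon$. Then $A_{T+1}$ is feasible, so $\mathcal R(\tilde A)\le\mathcal R(A_{T+1})$ and $\norm{\omega(\tilde A-A_{T+1})}\le2\epsilon$. If $\norm D_F\le\mu\norm{\omega(D)}$ for all descent directions $D$ of $\mathcal R$ at $A_{T+1}$, then $\norm{\tilde A-A_{T+1}}_F\le2\mu\epsilon$. The joint complexity thus carries over to the edges, under a condition that does not involve the VAR.

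\item \emph{Limits of the results.} Theorems~\ref{thm:socp} and~\ref{thm:agg} remove $\mu_1$ from the mixed error only. The last term of \eqref{eq:forecast} needs some condition on $\bX$: if $\bX\omega_T=0$, the residuals $\bY-\bX W$ put no constraint on $W^\top\omega_T$. We do not claim that the VAR terms are optimal, and we know no polynomial-time algorithm for the estimator of Theorem~\ref{thm:agg}.
\end{enumerate}

\appendix

\section{Proofs of the main results}

The proofs use Propositions~\ref{prop:graph} and~\ref{prop:mart}, which are proved in Section~\ref{sec:conc}. Write $N=N_{T+1}$ and $\Xi=\bX^\top\bN$. For an estimator $(\hat A,\hat W)$ and any pair $(A,W)$, put
\[
z=\omega(A)-W^\top\omega_T,\qquad\hat z=\omega(\hat A)-\hat W^\top\omega_T,\qquad\Delta=\hat W-W.
\]
The model gives
\begin{equation}\label{eq:err}
d\,\EE(A,W)^2=\norm{N-z}^2+\frac1T\norm{\bX(W-W_0)}_F^2.
\end{equation}
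Expanding the squares, we get
\begin{equation}\label{eq:diff}
d\,\EE(\hat A,\hat W)^2-d\,\EE(A,W)^2=J(\hat A,\hat W)-J(A,W)+2\inr{N,z-\hat z}+\frac2T\inr{\Xi,\Delta}.
\end{equation}

The key fact is that $\hat z$ is $\cF_T$-measurable. We can write $z-\hat z=\omega(A)+b+c$ in two ways with $c$ known at time $T$ and independent of $(A,W)$:
\[
(b,c)=(-W^\top\omega_T,\,-\hat z)\qquad\text{or}\qquad(b,c)=\big(-(W-W_0)^\top\omega_T,\,-\hat z-W_0^\top\omega_T\big).
\]
Apply Proposition~\ref{prop:graph} to both values of $c$ and recall that $x\ge1$. With probability at least $1-2e^{-x}$, we have $\inr{N,z-\hat z}\le\norm{z-\hat z}\sqrt{dR_x(A,W)}$ for all $(A,W)$, and therefore
\begin{equation}\label{eq:key}
2\inr{N,z-\hat z}-\theta\norm{z-\hat z}^2\le\frac d\theta R_x(A,W)\qquad\text{for all $(A,W)$ and $\theta>0$}.
\end{equation}
The same holds with any other $\cF_T$-measurable vector in place of $\hat z$. For a single $\cF_T$-measurable vector $u$, Assumption~\ref{ass} and Markov's inequality give
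\begin{equation}\label{eq:onepoint}
\mathbb P\big(2\inr{N,u}-\norm u^2>2\sigma^2x\big)\le e^{-x}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:K}}

(i) We have $K(0)=0$. By monotonicity of $\psi$, we may assume that $r=\rank A\ge1$ and $s=\norm A_0$.

Suppose that $s\ge r^2$. We describe $A$ by a row basis and a column basis, a device used over finite fields in \cite{GRW}. Choose an invertible $r\times r$ submatrix $A_{I,I'}$. Then $A=A_{\cdot,I'}(A_{I,I'})^{-1}A_{I,\cdot}$. The outer factors are submatrices of $A$, so each contributes at most $\psi(r,s)$ to \eqref{eq:K}. The middle factor contributes at most $r^2\le s\wedge rn\le\psi(r,s)$.

Suppose that $s<r^2$. Take $k=n$ and $B=A$, and let $U$ and $V$ be the diagonal $0/1$ matrices marking the nonzero rows and columns of $A$. The cost is at most $3s\log(en^2/s)$. This is at most $6\psi(r,s)$, because $en^2/s\le(ern/s)^2$.

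(ii) With $B=I_k$, the cost is at most $2km\log(en/m)+k\log(ek)$. Moreover $\log(ek)\le h(1,n)\le h(m,n)$.

(iii) Take $U=V$ with $U_{i,c(i)}=\theta_i$ and zeros elsewhere. The cost is at most $2h(n,nk)+k^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event where \eqref{eq:key} and \eqref{eq:sup} hold. The latter says that $\norm\Xi_\infty\le dT\kappa/3$. Fix $(A,W)\in\cA\times\cW$ and put $D=\norm{z-\hat z}^2+\norm{\bX\Delta}_F^2/T$. At the point $(1-\theta)(\hat A,\hat W)+\theta(A,W)$, the criterion is at most
\[
(1-\theta)\cL(\hat A,\hat W)+\theta\cL(A,W)-\theta(1-\theta)D/d.
\]
It is also at least $\cL(\hat A,\hat W)$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives
\begin{equation}\label{eq:strong}
\cL(\hat A,\hat W)\le\cL(A,W)-\frac1d\norm{z-\hat z}^2-\frac1{dT}\norm{\bX\Delta}_F^2.
\end{equation}
Put $a=\norm{\bX\Delta}_F/\sqrt{dT}$. By \eqref{eq:diff}, \eqref{eq:strong} and \eqref{eq:key} with $\theta=1$,
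\[
\EE(\hat A,\hat W)^2-\EE(A,W)^2\le R_x(A,W)+\tau\norm A_*+\gamma\norm A_1+G-a^2,
\]
where $G=\frac2{dT}\inr{\Xi,\Delta}+\kappa(\norm W_1-\norm{\hat W}_1)$.

The term $G$ is handled as in \cite{KLT,RGV12}. If $S$ is the support of $W$, then
\begin{equation}\label{eq:G}
G\le\frac{2\kappa}3\norm\Delta_1+\kappa\big(\norm{\Delta_S}_1-\norm{\Delta_{S^c}}_1\big)=\frac\kappa3\big(5\norm{\Delta_S}_1-\norm{\Delta_{S^c}}_1\big).
\end{equation}
If the right side is nonpositive, or if $\mu_1(W)=\infty$, we are done. Otherwise the definition of $\mu_1$ applies to $\Delta$, and
\[
G-a^2\le\frac53\kappa\sqrt{\norm W_0}\,\mu_1(W)\,a-a^2\le\frac{25}{36}\mu_1(W)^2\norm W_0\kappa^2.
\]
This proves the theorem. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:socp} and~\ref{thm:explicit}}

The set $\omega(\cA)$ is a polyhedron, hence closed and convex. It supports the conditional law of $\omega_{T+1}$, so it contains the conditional mean $m=W_0^\top\omega_T$ almost surely.

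\begin{lemma}\label{lem:lasso}
If $\tau=\gamma=0$, $W_0\in\cW$ and \eqref{eq:sup} holds, then \eqref{eq:lasso} holds.
\end{lemma}

\begin{proof}
Take $W=W_0$ and $A\in\cA$ with $\omega(A)=m$. Then $z=0$, and in the notation of the preceding proof,
\[
\cL(\hat A,\hat W)-\cL(A,W_0)=\norm{\hat z}^2/d+a^2-G.
\]
So \eqref{eq:strong} gives $2a^2\le G$. By \eqref{eq:G}, $\norm{\Delta_{S^c}}_1\le5\norm{\Delta_S}_1$. Assuming $\mu_1(W_0)<\infty$, as we may, it follows that $a\le\frac56\kappa\sqrt{\norm{W_0}_0}\,\mu_1(W_0)$. This is the first bound. The second follows from $\norm\Delta_1\le6\norm{\Delta_S}_1\le6\sqrt{\norm{W_0}_0}\,\mu_1(W_0)\,a$.
\end{proof}

For Theorem~\ref{thm:socp}, we work on the event where \eqref{eq:past} and \eqref{eq:sup} hold, and where \eqref{eq:key} holds with $0$ in place of $\hat z$. Its probability is at least $1-4e^{-x}$. There $\norm\bN_F\le\eta$, so $W_0\in\cW_\eta$. The triangle inequality gives $\norm{\bX(\hat W-W_0)}_F\le2\eta$. Together with Lemma~\ref{lem:lasso}, this bounds $\norm{\bX(\hat W-W_0)}_F^2/(dT)$ by the minimum in the theorem.

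The matrix $\hat A$ minimizes $\norm{\omega(A)-\hat W^\top\omega_T}$ over $\cA$, and $\hat W^\top\omega_T\in\omega(\cA)$. Hence $\hat z=0$. For every $(A,W)$, the first term of $d\,\EE(\hat A,\hat W)^2$ in \eqref{eq:err} is therefore
\[
\norm N^2=\norm{N-z}^2+2\inr{N,z}-\norm z^2\le d\,\EE(A,W)^2+dR_x(A,W).
\]
This proves Theorem~\ref{thm:socp}.

For Theorem~\ref{thm:explicit}, Lemma~\ref{lem:lasso} gives \eqref{eq:lasso} with probability at least $1-e^{-x}$. The vector $\omega(\hat A)$ is the projection of $\hat W^\top\omega_T$ on the convex set $\omega(\cA)$, which contains $m$. So $\delta=\omega(\hat A)-m$ is $\cF_T$-measurable and satisfies
\begin{equation}\label{eq:delta}
\omega(\hat A-A_{T+1})=\delta-N,\qquad\norm\delta\le\norm{(\hat W-W_0)^\top\omega_T}.
\end{equation}
By \eqref{eq:onepoint} with $u=-\delta$, we have $\norm{\delta-N}^2\le\norm N^2+2\norm\delta^2+2\sigma^2x$ with probability at least $1-e^{-x}$. Now apply Proposition~\ref{prop:graph} with $b=0$ and $c=-m$. With probability at least $1-e^{-x}$, for all $A$ and $f=\omega(A)-m$,
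\[
\norm N^2=\norm{N-f}^2+2\inr{N,f}-\norm f^2\le\norm{\omega(A-A_{T+1})}^2+600\sigma^2(K(A)+x).
\]
These two inequalities give \eqref{eq:forecast}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:agg}}

We work on the event where \eqref{eq:key} and \eqref{eq:offset} hold. By the bias-variance identity, $Q(A,\nu)$ is the sum of
\[
\norm{\omega(A)-W_\nu^\top\omega_T}^2+\frac1{2T}\norm{\bY-\bX W_\nu}_F^2
\]
and a linear function of $\nu$. Fix $(A,W)\in\cA\times\cW$. At the midpoint of $(\hat A,\hat\nu)$ and $(A,\delta_W)$, the value of $Q$ is the average of the two values minus $\frac14\big(\norm{z-\hat z}^2+\norm{\bX\Delta}_F^2/(2T)\big)$. It is also at least $Q(\hat A,\hat\nu)-\sigma^2/T$. Hence
\[
Q(\hat A,\hat\nu)\le Q(A,\delta_W)-\frac12\norm{z-\hat z}^2-\frac1{4T}\norm{\bX\Delta}_F^2+\frac{2\sigma^2}T.
\]
We insert this in \eqref{eq:diff} and use
\[
\int\norm{\bX(W'-W)}_F^2\,d\hat\nu=\norm{\bX\Delta}_F^2+\int\norm{\bX(W'-\hat W)}_F^2\,d\hat\nu.
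\]
The result is
\begin{align*}
d\,\EE(\hat A,\hat W)^2-d\,\EE(A,W)^2\le{}&2\inr{N,z-\hat z}-\frac12\norm{z-\hat z}^2+\frac{16\sigma^2P(W)+2\sigma^2}{T}\\
&+\frac1T\int\Big(2\inr{\Xi,W'-W}-\frac14\norm{\bX(W'-W)}_F^2-16\sigma^2P(W')\Big)d\hat\nu.
\end{align*}
By \eqref{eq:key}, the first two terms add up to at most $2dR_x(A,W)$. Since $P(W'-W)\le P(W')+P(W)$, inequality \eqref{eq:offset} bounds the integrand by $16\sigma^2P(W)+8\sigma^2(1+x+\ell_T)$. The theorem follows because $x\ge1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $p=rn$, $q=s\wedge\lfloor p/2\rfloor$ and $L=\lfloor\log_2(p/q)\rfloor\ge1$. Since $q\le s\wedge p\le3q$,
\[
\psi(r,s)\le3q\big(1+(L+1)\log2\big)\le8qL.
\]
In the first $r$ rows, choose $q$ disjoint blocks of $2^L$ entries. Label the entries of each block by $\{-1,1\}^L$. Let $A_t$ have a single $1$ in each block and zeros elsewhere, the positions being uniform and independent over blocks and times. Then $\rank A_t\le r$ and $\norm{A_t}_0\le s$.

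To a block and an index $l\le L$, associate the matrix $\Omega$ that vanishes outside the block and whose entries in the block are $\sigma$ times the $l$th sign of their label. Keep $D=d\wedge qL$ of these features, and let any remaining ones be zero. With $W_0=0$ and the natural filtration, $N_t=\omega_t$ consists of $D$ independent symmetric variables $\pm\sigma$, followed by zeros. So Assumption~\ref{ass} holds.

For any $\cF_T$-measurable $u$, we have $\norm{N-u}^2\ge\sigma^2\,\#\{j\le D:(N)_ju_j\le0\}$. Given $\cF_T$, this count stochastically dominates a binomial variable with parameters $D$ and $1/2$. With probability at least $1/2$, it is therefore at least $D/2\ge(\psi(r,s)\wedge d)/16$. Take $u=\hat z$ and use \eqref{eq:err} for the first claim. Take $u=\omega(\hat A)$ for the second. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:equiv}}

\emph{Upper bound.} Condition on $\cF_T$. Let $Y=\omega_{T+1}$, with mean $m$, and put $v=\E\norm{Y-m}^2<\infty$. Let $g$ be a standard Gaussian vector independent of $Y$. Let $\mathbb P_1$ be the law of $(Y,Z)$ when $Z=Y+\sqrt2\sigma g$, and let $\mathbb P_0$ be its law when $Z=m+\sqrt2\sigma g$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=v/(4\sigma^2)$. For an estimator $\hat\theta$ with finite maximal risk at noise level $\sqrt2\sigma$, put
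\[
\varphi=\frac{\norm{Y-m}^2-\norm{Y-\hat\theta(Z)}^2}{2\sigma^2}
=\frac{2\inr{Y-m,\hat\theta(Z)-m}-\norm{\hat\theta(Z)-m}^2}{2\sigma^2}.
\]
Under $\mathbb P_0$ the vectors $Y$ and $Z$ are independent, so Assumption~\ref{ass} gives $\E_0e^\varphi\le1$. The Donsker--Varadhan inequality $\E_1\varphi\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\E_0e^\varphi$ then gives $\E_1\norm{Y-\hat\theta(Z)}^2\ge v/2$. Since $Y\in\omega(\cG)$, we obtain $v\le2\cM(\sqrt2\sigma)$.

This proves the upper bound on $\cV$. The claim about $\hat A$ follows from \eqref{eq:delta}, because $\E[\norm{\delta-N}^2\mid\cF_T]=v+\norm\delta^2$.

\emph{Lower bound.} By the minimax theorem \cite[Chapter~2]{LeCam}, the minimax quadratic risk over any set of Gaussian means is the supremum of the Bayes risks of the finitely supported priors on that set. So let $\pi$ put masses $\pi_i>0$ on finitely many points $y_i\in\omega(\cG)$. It suffices to show that its Bayes risk at noise level $\sigma/\sqrt8$ is at most $8\cV(\sigma)$.

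We first write $\pi$ as a mixture of sub-Gaussian laws, using the optimality conditions of rate-distortion theory \cite{Blahut}. Put $\phi_i(\zeta)=\exp(-\norm{y_i-\zeta}^2/(2\sigma^2))$. By compactness, some probability measure $\rho$ on the convex hull of the $y_i$ maximizes $\sum_i\pi_i\log\int\phi_i\,d\rho$. Define
\[
a_i=\frac{\pi_i}{\int\phi_i\,d\rho},\qquad\Gamma(\zeta)=\sum_ia_i\phi_i(\zeta).
\]
Differentiating in the direction of a point mass shows that $\Gamma\le1$ on the hull. Projection on the hull does not decrease any $\phi_i$, so $\Gamma\le1$ on $\R^d$. Also $\int\Gamma\,d\rho=1$. Hence, for $\rho$-almost every $\zeta$, the numbers $\nu_\zeta(i)=a_i\phi_i(\zeta)$ form a probability vector. They satisfy $\int\nu_\zeta\,d\rho=\pi$ and
\[
\sum_i\nu_\zeta(i)\,e^{\inr{u,y_i-\zeta}-\sigma^2\norm u^2/2}=\Gamma(\zeta+\sigma^2u)\le1\qquad\text{for all }u\in\R^d.
\]
So $\nu_\zeta$ has mean $\zeta$ and is sub-Gaussian with parameter $\sigma$. It is the law of $\omega_{T+1}$ in an admissible model: take $W_0=I_d$ and $A_0=\dots=A_T$ with features $\zeta$. Therefore $\sum_i\nu_\zeta(i)\norm{y_i-\zeta}^2\le\cV(\sigma)$.

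Now draw $\zeta\sim\rho$ and then $Y\sim\nu_\zeta$, so that $Y\sim\pi$. Let $Z=Y+\sigma g/\sqrt8$. We estimate $Y$ by the mean $\hat\theta=\sum_ip_iy_i$ of a tempered posterior, in the spirit of \cite{Zhang}, with weights $p_i\propto a_i\exp(-2\norm{Z-y_i}^2/\sigma^2)$. Put
\[
u_i=y_i-Y,\qquad\lambda_i=\frac{2\norm{u_i}^2}{\sigma^2}-\frac{\sqrt2\,\inr{g,u_i}}\sigma,
\]
so that $p_i\propto a_ie^{-\lambda_i}$. Jensen's inequality gives
\[
\frac{\norm{\hat\theta-Y}^2}{2\sigma^2}\le\sum_ip_i\frac{\norm{u_i}^2}{2\sigma^2}
\le\log\sum_ia_ie^{-\lambda_i+\norm{u_i}^2/(2\sigma^2)}-\log\sum_ia_ie^{-\lambda_i}.
\]
We have $\E_ge^{-\lambda_i}=e^{-\norm{u_i}^2/\sigma^2}$. So the sum in the first logarithm has mean $\Gamma(Y)\le1$ given $Y$, and that logarithm has nonpositive expectation. Since $a_i\ge\nu_\zeta(i)$, Jensen's inequality also gives $-\log\sum_ia_ie^{-\lambda_i}\le\sum_i\nu_\zeta(i)\lambda_i$. Two independent draws from $\nu_\zeta$ have mean squared distance at most $2\cV(\sigma)$, so the last sum has expectation at most $4\cV(\sigma)/\sigma^2$. Thus $\E\norm{\hat\theta-Y}^2\le8\cV(\sigma)$. \hfill$\square$

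\subsection{Concentration inequalities for the noise}\label{sec:conc}

The first lemma combines Dudley's random separation argument \cite{Dudley} with the following theorem of Warren \cite{Warren}: $m\ge D$ real polynomials of degree at most $3$ in $D$ variables realize at most $(12em/D)^D$ sign vectors in $\{-1,1\}^m$. See \cite{ZK} for other covering bounds for polynomial images.

\begin{lemma}\label{lem:poly}
Let $F:\R^D\to\R^d$ be a polynomial map of degree at most $3$. Let $\xi$ be a random vector with $\E e^{\inr{u,\xi}}\le e^{\sigma^2\norm u^2/2}$ for all $u$. For $y>0$, with probability at least $1-e^{-y}$,
\[
\inr{\xi,F(\theta)}\le\sigma\norm{F(\theta)}\sqrt{18(29D+2+y)}\qquad\text{for all }\theta\in\R^D.
\]
\end{lemma}

\begin{proof}
For $D=0$ this is Chernoff's bound. Let $D\ge1$ and $\mathcal U=\{F(\theta)/\norm{F(\theta)}:F(\theta)\ne0\}$. We claim that if $M$ points of $\mathcal U$ have mutual distances at least $\varepsilon\le1$, then
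\begin{equation}\label{eq:pack}
\log M\le2D\log(300/\varepsilon).
\end{equation}
Write $M=e^{Da}$. We may assume $a\ge1$. Draw $m=\lceil2\pi Da/\varepsilon\rceil$ independent standard Gaussian vectors $g_l$, and note that $D\le m\le8Da/\varepsilon$. The hyperplane orthogonal to $g_l$ separates a given pair of the points with probability at least $\varepsilon/\pi$. So some pair is left unseparated with probability at most $\frac12M^2e^{-m\varepsilon/\pi}\le\frac12$. For some choice of the $g_l$, the polynomials $\inr{g_l,F(\theta)}$ therefore realize at least $M$ sign vectors. Warren's theorem gives $e^a\le96ea/\varepsilon\le300a/\varepsilon$. As $a\le e^{a/2}$, this proves \eqref{eq:pack}.

For $j\ge1$, take a maximal $2^{-j}$-separated subset of $\mathcal U$. For $u\in\mathcal U$, let $u_j$ be a nearest point of this subset, and let $u_0=0$. Then $u=\sum_{j\ge1}(u_j-u_{j-1})$. The $j$th increment has norm at most $3\cdot2^{-j}$, and by \eqref{eq:pack} it takes at most $(300\cdot2^j)^{4D}$ values. Put $y_j=4D\log(300\cdot2^j)+j\log2+y$. By Chernoff's bound and a union bound, with probability at least $1-e^{-y}$, every $u\in\mathcal U$ satisfies
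\[
\inr{\xi,u}\le3\sigma\sum_{j\ge1}2^{-j}\sqrt{2y_j}\le\sigma\Big(18\sum_{j\ge1}2^{-j}y_j\Big)^{1/2}=\sigma\sqrt{18(4D\log1200+2\log2+y)}.
\]
Finally, $4\log1200<29$.
\end{proof}

\begin{proposition}\label{prop:graph}
Let Assumption~\ref{ass} hold, let $1\le t\le T+1$ and $x>0$, and let $c\in\R^d$ be $\cF_{t-1}$-measurable. With conditional probability at least $1-e^{-x}$ given $\cF_{t-1}$, for all $A\in\R^{n\times n}$ and $b\in\R^d$, the vector $f=\omega(A)+b+c$ satisfies
\[
\inr{N_t,f}\le\sigma\norm f\sqrt{594\big(K(A)+h(\norm b_0,d)\big)+108+18x}.
\]
Moreover, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:past}
\norm\bN_F^2\le600\sigma^2\Big(x+\sum_{t=1}^T(K(A_t)+1)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Condition on $\cF_{t-1}$. Fix $k$ and supports $S_1,\dots,S_4$ for $U,B,V,b$. Put $(p_1,\dots,p_4)=(nk,k^2,nk,d)$ and $\Sigma=\sum_ih(|S_i|,p_i)$. The vector $\omega(UBV^\top)+b+c$ is a polynomial of degree at most $3$ in $D=\sum_i|S_i|\le\Sigma$ variables. Apply Lemma~\ref{lem:poly} to it with $y=x+4+2\log k+2\Sigma$. For every $p$,
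\[
\sum_{S\subset\{1,\dots,p\}}e^{-2h(|S|,p)}\le\sum_{q=0}^pe^{-h(q,p)}\le\sum_{q\ge0}e^{-q}\le2.
\]
Also $\sum_kk^{-2}\le2$. So the failure probabilities, summed over $k$ and all supports, are at most $32e^{-4-x}\le e^{-x}$.

Now let $(A,b)$ be given. If $K(A)=d$, replace this pair by $(0,\omega(A)+b)$. This leaves $f$ unchanged and does not increase $K(A)+h(\norm b_0,d)$. We may therefore choose a factorization with $\Sigma=K(A)+h(\norm b_0,d)$. If $A\ne0$, then $U\ne0$ and $\log k\le h(1,nk)\le\Sigma$. If $A=0$, we take $k=1$. In both cases $18(29D+2+y)\le594\Sigma+108+18x$, which proves the first claim.

Taking $A=A_t$, $b=0$ and $c=-W_0^\top\omega_{t-1}$ gives $f=N_t$. Hence, for every $x>0$,
\begin{equation}\label{eq:small}
\mathbb P\Big(\norm{N_t}^2>\sigma^2\big(594K(A_t)+108+18x\big)\ \Big|\ \cF_{t-1}\Big)\le e^{-x}.
\end{equation}
So $\chi_t=\frac1{18}\big(\norm{N_t}^2/\sigma^2-594K(A_t)-108\big)_+$ satisfies $\E[e^{\chi_t/2}\mid\cF_{t-1}]\le2$. By successive conditioning and Markov's inequality, $\sum_{t=1}^T\chi_t\le2T\log2+2x$ with probability at least $1-e^{-x}$. This implies \eqref{eq:past}.
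\end{proof}

The process $\Xi$ is controlled by the method of mixtures, as in \cite{APS}. Inequality \eqref{eq:sup} is a version of the last bound in \cite[Proposition~1]{RGV12}.

\begin{proposition}\label{prop:mart}
Under Assumption~\ref{ass}, each of the following holds with probability at least $1-e^{-x}$:
\begin{gather}
\norm\Xi_\infty\le3\sigma\sigma_\omega\sqrt{T(x+2\log d+\ell_T)},\label{eq:sup}\\
2\inr{\Xi,\Delta}-\frac14\norm{\bX\Delta}_F^2\le16\sigma^2P(\Delta)+8\sigma^2(1+x+\ell_T)\quad\text{for all }\Delta\in\R^{d\times d}.\label{eq:offset}
\end{gather}
\end{proposition}

\begin{proof}
We have $\inr{\Xi,\Delta}=\sum_{t=1}^T\inr{N_t,\Delta^\top\omega_{t-1}}$. For deterministic $\Delta$, successive conditioning gives
\[
\E\exp\Big(\frac{2\inr{\Xi,\Delta}-\norm{\bX\Delta}_F^2}{2\sigma^2}\Big)\le1.
\]
Fix a set $S$ of entries, and view matrices supported on $S$ as vectors in $\R^S$. Let $G_S$ be the matrix of the quadratic form $\norm{\bX\Delta}_F^2$ on $\R^S$. Its diagonal entries are at most $v=T\sigma_\omega^2$. Let $\Lambda$ be a deterministic positive diagonal matrix. Integrating the last display over $\Delta\sim\mathcal N(0,\sigma^2\Lambda^{-1})$ gives
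\[
\E\Big[\det(I+\Lambda^{-1}G_S)^{-1/2}\exp\Big(\frac{\Xi_S^\top(G_S+\Lambda)^{-1}\Xi_S}{2\sigma^2}\Big)\Big]\le1.
\]
By the inequalities of Markov and Hadamard, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:mix}
\Xi_S^\top(G_S+\Lambda)^{-1}\Xi_S\le\sigma^2\Big(2y+\sum_{a\in S}\log(1+v/\Lambda_{aa})\Big).
\end{equation}
For $j\in\mathbb Z$ put $v_j=Te^j$ and $w_j=2\log(|j|+3)$, so that $\sum_je^{-w_j}\le1$. The random index $j_*=\lceil\log\sigma_\omega^2\rceil$ satisfies $v\le v_{j_*}\le ev$ and $w_{j_*}\le\ell_T$.

To prove \eqref{eq:sup}, apply \eqref{eq:mix} to all singletons $S$ and all $j$, with $\Lambda=v_j$ and $y=x+2\log d+w_j$. The failure probabilities sum to at most $e^{-x}$. Put $L=x+2\log d+\ell_T$, so that $L\ge4\log2$. At $j=j_*$ we get
\[
\norm\Xi_\infty^2\le(1+e)v\sigma^2(2L+\log2)\le9v\sigma^2L.
\]

To prove \eqref{eq:offset}, apply \eqref{eq:mix} to all $S$, all $j$ and all families $(i_a)_{a\in S}$ of nonnegative integers, with
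\[
\Lambda_{aa}=v_j4^{-i_a},\qquad y=1+x+w_j+\sum_{a\in S}\big(2\log d+(i_a+1)\log2\big).
\]
The failure probabilities sum to at most $e^{-1-x}(1+d^{-2})^{d^2}\le e^{-x}$. Given $\Delta$, let $S$ be its support and let $j=j_*$. Let $i_a$ be the least nonnegative integer with $2^{i_a}\ge\sqrt v|\Delta_a|/\sigma$. Then
\[
\Lambda_{aa}\Delta_a^2\le e\sigma^2,\qquad\log(1+v/\Lambda_{aa})\le(2i_a+1)\log2,\qquad2^{i_a}\le2\big(1+\sqrt v|\Delta_a|/\sigma\big).
\]
Since $2\inr{\Xi,\Delta}\le4\,\Xi_S^\top(G_S+\Lambda)^{-1}\Xi_S+\frac14\Delta_S^\top(G_S+\Lambda)\Delta_S$, the left side of \eqref{eq:offset} is at most
\[
8\sigma^2(1+x+\ell_T)+4\sigma^2\sum_{a\in S}\Big(4\log d+(4i_a+3)\log2+\frac e{16}\Big).
\]
As $e/16<\log2$, each summand is at most $4\log\big(4d(1+\sqrt v|\Delta_a|/\sigma)\big)$. This proves \eqref{eq:offset}.
\end{proof}

\end{document}
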